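# A Short Proof of the SelMix Gain Approximation for Non-Decomposable Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers trained on imbalanced data are often judged by metrics that depend on the whole confusion matrix. SelMix optimizes such a metric by estimating the gain from mixing each pair of classes. Its main theorem states that this gain can be approximated using the feature centroids of the classes. The original proof takes three lemmas and four Taylor expansions. We prove the theorem from one exact identity, whose two terms are bounded by a single Taylor expansion and the bias–variance decomposition. The proof needs no further assumptions, gives explicit constants, and removes one of the error terms.

## 1. Introduction

Accuracy can conceal poor performance on rare classes. Metrics such as the worst-case recall and the harmonic mean of recalls expose these failures, but they are not averages of per-sample losses. They are called **non-decomposable metrics (NDM)**, and training a network for them requires knowing how a change of weights moves the confusion matrix.

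Narasimhan & Menon (2021) approached this problem through cost-sensitive losses. Ramasubramanian et al. (2023) introduced SelMix, which instead selects pairs of classes for mixup (Zhang et al., 2018) according to their estimated gain. The estimate is justified by their Theorem 3.1, stated formally as their Theorem G.1 and restated in the conference version (Ramasubramanian et al., 2024). The 2023 proof first replaces the average prediction on a class by the prediction at its centroid. It then linearizes several maps separately and reconciles the results. We know of no other approach to the theorem.

In this paper, we **differentiate the residual that the theorem assumes to be small**. The centroid then enters exactly, through linearity of expectation, and the prediction at the centroid is never needed. Sec. 3 describes the argument, and Appendix B gives the formal statement and the complete proof.

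The tools are classical. Bounding a derivative by the function and its second derivative goes back to Landau (1913), and is also the usual analysis of noisy finite differences (Berahas et al., 2022). The Jacobian and Lipschitz property of the softmax are standard (Gao & Pavel, 2017). We retain two ideas from Lemma G.4 of Ramasubramanian et al. (2023): using the hypothesis at two nearby weights, and expressing the softmax Jacobian through the softmax value. Our contribution is the decomposition (3).

## 2. Problem Setup

Consider $K$ classes with prior $\pi$, a fixed feature extractor $g:\mathcal X\to\mathbb R^d$, and a linear layer with weight $W\in\mathbb R^{d\times K}$. Let $x_k$ be a random validation sample of class $k$, and let $z_k=\mathbb E[g(x_k)]$ be the class centroid. We write $\sigma$ for the softmax. Its Jacobian is
$$D\sigma(u)=J(\sigma(u)),\qquad J(p)=\operatorname{diag}(p)-pp^\top .$$

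Following SelMix, the rows of the confusion matrix are parameterized as $C_k=\pi_k\,\sigma(\widetilde C_k)$, where the unconstrained matrix $\widetilde C\in\mathbb R^{K\times K}$ depends on $W$. Rows are treated as column vectors. The metric $\psi(C)$ is differentiable at the confusion matrix of the current weight $W^{(0)}$, and its derivatives are evaluated there.

For a direction $\Delta W$, the gain and its centroid approximation are
$$G=\frac{d}{dt}\,\psi\big(C(W^{(0)}+t\Delta W)\big)\Big|_{t=0},\qquad \widehat G=\sum_{k=1}^K\frac{\partial\psi}{\partial\widetilde C_k}\,(\Delta W)^\top z_k. \tag{1}$$
The gain $G_{ij}$ of SelMix is the case $\Delta W=\nu_{ij}$, the gradient step for the $(i,j)$ mixup loss. We allow any direction.

## 3. Gain Approximation for Optimizing NDM

The theorem has three assumptions. The vector $\sigma(\widetilde C_k)$ stays within $\varepsilon$ of the average prediction on class $k$, the matrix $\widetilde C$ is smooth in $W$, and the logits of each class have total variance at most $\widetilde\varepsilon$. We state the result informally here and precisely in Theorem B.1.

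**Theorem 3.1** (Ramasubramanian et al., 2023; informal). *Under these assumptions,*
$$G=\widehat G+O\big(\varepsilon+\widetilde\varepsilon+\|\Delta W\|_{\mathrm F}^2\big).$$

Fix a class $k$ and put
$$a(t)=\widetilde C_k(W^{(0)}+t\Delta W),\qquad U=(W^{(0)})^\top g(x_k),\qquad V=(\Delta W)^\top g(x_k).$$
The residual controlled by the first assumption is
$$r(t)=\sigma(a(t))-\mathbb E[\sigma(U+tV)]. \tag{2}$$
Let $p=\sigma(a(0))$, and let $P=\sigma(U)$ be the prediction on a random sample. Then $r'(0)=J(p)a'(0)-\mathbb E[J(P)V]$ and $\mathbb E[V]=(\Delta W)^\top z_k$. Hence
$$\boxed{\;e_k:=J(p)\big(a'(0)-(\Delta W)^\top z_k\big)=r'(0)+\mathbb E\big[(J(P)-J(p))V\big].\;} \tag{3}$$

The vector $e_k$ is the error that the centroid formula makes in the derivative of $\sigma(\widetilde C_k)$. The first term on the right is small because $r$ and $r''$ are small. The second is small because $P$ is close to $p$ in mean square. The proof consists of these two estimates.

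## 4. Analysis

### 4.1. Comparison

Table 1 lists what becomes of each step in Appendix G.1 of Ramasubramanian et al. (2023). We have not made a separate comparison with the appendix of the conference version.

*Table 1. The steps of the original proof and their counterparts here.*

| Original proof | This proof |
|---|---|
| Expand $\widetilde C$ to pass from its derivative to the increment $\Delta\widetilde C$ (Lemma G.2) | Not needed |
| Expand $\sigma$ to compare the average prediction with the prediction at the centroid (Lemma G.3) | Not needed |
| Expand $\sigma$ at two base points (Lemma G.4) | Expand $r$ once |
| Transfer the Jacobian between these points, using Lemma G.3 (Lemma G.4) | Lipschitz bound for $J$ and bias–variance decomposition |

### 4.2. Strength of the Bound

The original bound has an unspecified constant $c=O(\operatorname{poly}(K))$ and an additional error term $\|\Delta\widetilde C\|_{\mathrm F}^2$. We obtain $c=4\sqrt K\|\pi\|$, which is at most $4\sqrt K$ and equals $4$ for a uniform prior. The additional term is absent, and the small variance assumption is used only at $W^{(0)}$.

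The order of quantifiers matters. Since $G-\widehat G$ is linear in $\Delta W$, the theorem would be trivial if the admissible step size could shrink with $\varepsilon+\widetilde\varepsilon$. In Theorem B.1, neither the step size nor the constants depend on $\varepsilon$ or $\widetilde\varepsilon$. As a result, rescaling gives a bound for steps of every length (Corollary B.3).

## 5. Conclusion and Discussion

The error of the SelMix gain formula splits exactly into two parts. One is the derivative of the discrepancy between the confusion matrix and the average predictions. The other comes from the spread of individual predictions around the corresponding normalized row of that matrix. Bounding the two parts proves the approximation theorem in full. The regret bounds for the SelMix sampling policy are separate results and are not treated here.

# Appendix

## A. Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a linear or bilinear map. The Frobenius norm is $\|\cdot\|_{\mathrm F}$, and $\mathbb V$ denotes variance. We set
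$$\Delta\widetilde C=\widetilde C(W^{(0)}+\Delta W)-\widetilde C(W^{(0)}),\qquad S=\max_k\mathbb E\|g(x_k)\|^2 .$$

The number $S$ is finite because the validation set is finite. Our proof works for any distribution of $x_k$ with $S<\infty$. This condition is automatic if the variance bound holds throughout a neighbourhood of $W^{(0)}$, as it does in the original proof. Indeed, subtracting the logits for two weights that differ in one entry shows that each coordinate of $g(x_k)$ is square integrable.

## B. Proofs of the Results

### B.1. Formal Statement and Proof of Theorem 3.1

**Theorem B.1.** *Let $\mathcal N_0$ be an open neighbourhood of $W^{(0)}$, and let $\varepsilon\ge0$ and $\widetilde\varepsilon>0$. Assume the following.*

1. *For all $k,l$ and all $W\in\mathcal N_0$, we have $\big|\mathbb E[\sigma_l(W^\top g(x_k))]-\sigma_l(\widetilde C_k(W))\big|\le\varepsilon$.*
2. *The map $W\mapsto\widetilde C$ is twice continuously differentiable on $\mathcal N_0$.*
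3. *For all $k$, we have $\sum_{m}\mathbb V\big[((W^{(0)})^\top g(x_k))_m\big]\le\widetilde\varepsilon$.*

*Take any closed Frobenius ball in $\mathcal N_0$ with centre $W^{(0)}$ and radius $R>0$. By compactness, choose $L,H>0$ such that $\|D\widetilde C_k\|\le L$ and $\|D^2\widetilde C_k\|\le H$ on this ball for all $k$. Then, whenever $\|\Delta W\|_{\mathrm F}\le R$,*
$$|G-\widehat G|\le\|\pi\|\,\Big\|\frac{\partial\psi}{\partial C}\Big\|_{\mathrm F}\Big(4\sqrt K\,\varepsilon+\widetilde\varepsilon+(H+2L^2+4S)\|\Delta W\|_{\mathrm F}^2\Big). \tag{4}$$
*In particular, since $\|\pi\|\le1$, the conclusion of Theorem G.1 of Ramasubramanian et al. (2023),*
$$|G-\widehat G|\le c\,\Big\|\frac{\partial\psi}{\partial C}\Big\|_{\mathrm F}(\varepsilon+\widetilde\varepsilon)+c'\big(\|\Delta W\|_{\mathrm F}^2+\|\Delta\widetilde C\|_{\mathrm F}^2\big),$$
*holds with $c\le4\sqrt K$ and any positive $c'\ge(H+2L^2+4S)\|\partial\psi/\partial C\|_{\mathrm F}$.*

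*Proof.* Put $h=\|\Delta W\|_{\mathrm F}$, fix $k$, and use the notation of Sec. 3. For $t\in[0,1]$,
$$\|a'(t)\|\le Lh,\qquad\|a''(t)\|\le Hh^2,\qquad\mathbb E\|V\|^2\le Sh^2 .$$
By the softmax bounds in Lemma B.2 below, the first two $t$-derivatives of $\sigma(U+tV)$ are dominated by $\|V\|$ and $3\|V\|^2$. We may therefore differentiate (2) twice under the expectation. This justifies (3), whose two terms we now bound.

**First term.** Assumption 1 gives $\|r(t)\|\le\sqrt K\varepsilon$. By Lemma B.2,
$$r''(t)=J(\sigma(a))\,a''+D^2\sigma(a)[a',a']-\mathbb E\big[D^2\sigma(U+tV)[V,V]\big]$$
has norm at most $(H+3L^2+3S)h^2$. Taylor's formula yields
$$\|r'(0)\|=\Big\|r(1)-r(0)-\int_0^1(1-t)\,r''(t)\,dt\Big\|\le2\sqrt K\varepsilon+\tfrac12(H+3L^2+3S)h^2. \tag{5}$$

**Second term.** The bias–variance decomposition gives
$$\mathbb E\|P-p\|^2=\|r(0)\|^2+\mathbb E\|P-\mathbb EP\|^2\le2\varepsilon+\widetilde\varepsilon .$$
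For the bias, $r(0)$ is a difference of probability vectors, so $\|r(0)\|^2\le\|r(0)\|_1\|r(0)\|_\infty\le2\varepsilon$. For the variance, the mean minimizes the mean squared distance and $\sigma$ is 1-Lipschitz, so Assumption 3 gives
$$\mathbb E\|P-\mathbb EP\|^2\le\mathbb E\|\sigma(U)-\sigma(\mathbb EU)\|^2\le\mathbb E\|U-\mathbb EU\|^2\le\widetilde\varepsilon .$$
Using Lemma B.2 and $3xy\le x^2+\frac94y^2$, we obtain
$$\big\|\mathbb E[(J(P)-J(p))V]\big\|\le\mathbb E\big[3\|P-p\|\,\|V\|\big]\le2\varepsilon+\widetilde\varepsilon+\tfrac94Sh^2. \tag{6}$$

Adding (5) and (6) gives $\|e_k\|\le4\sqrt K\varepsilon+\widetilde\varepsilon+(H+2L^2+4S)h^2$ for every $k$. Finally, the chain rule gives $\frac{\partial\psi}{\partial\widetilde C_k}=\pi_k\frac{\partial\psi}{\partial C_k}J(p)$. By (1) and the Cauchy–Schwarz inequality,
$$|G-\widehat G|=\Big|\sum_k\pi_k\frac{\partial\psi}{\partial C_k}\,e_k\Big|\le\|\pi\|\,\Big\|\frac{\partial\psi}{\partial C}\Big\|_{\mathrm F}\max_k\|e_k\|,$$
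which proves (4). □

**Lemma B.2** (standard). *For probability vectors $p$ and $q$, we have $\|J(p)\|\le1$ and $\|J(q)-J(p)\|\le3\|q-p\|$. Consequently, $\sigma$ is 1-Lipschitz and $\|D^2\sigma\|\le3$.*

*Proof.* The matrix $J(p)$ is symmetric, and $v^\top J(p)v$ is the variance of $v_l$ for $l\sim p$, which lies in $[0,\|v\|^2]$. This gives the first bound. With $w=q-p$, we have
$$J(q)-J(p)=\operatorname{diag}(w)-wq^\top-pw^\top,$$
and each of the three terms has norm at most $\|w\|$. Thus $D\sigma=J\circ\sigma$ has norm at most 1 and is 3-Lipschitz. □

### B.2. Consequences

This subsection is not needed for the proof above.

**Corollary B.3.** *In the setting of Theorem B.1, put $\delta=4\sqrt K\varepsilon+\widetilde\varepsilon$ and $M=H+2L^2+4S$. Then, for every $\Delta W\in\mathbb R^{d\times K}$,*
$$|G-\widehat G|\le\|\pi\|\,\Big\|\frac{\partial\psi}{\partial C}\Big\|_{\mathrm F}\Big(2\sqrt{M\delta}+\frac{\delta}{R}\Big)\|\Delta W\|_{\mathrm F}.$$

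*Proof.* Both sides are positively homogeneous in $\Delta W$, so we may assume $\|\Delta W\|_{\mathrm F}=h:=\min\{R,\sqrt{\delta/M}\}$. Apply (4), and use $\delta/h\le\delta/R+\sqrt{M\delta}$ and $Mh\le\sqrt{M\delta}$. □

**Remark B.4.** The constants $L$ and $S$ can be eliminated by restoring the term $\|\Delta\widetilde C\|_{\mathrm F}^2$. Suppose that $Hh^2\le1$ and that the variance bound also holds at $W^{(0)}+\Delta W$. The proof uses $L^2h^2$ and $Sh^2$ only as bounds for $\|a'(t)\|^2$ and $\mathbb E\|V\|^2$. From $\|a'(t)-(a(1)-a(0))\|\le Hh^2/2$ and $V=(U+V)-U$, we get the alternative bounds
$$\|a'(t)\|^2\le2\|\Delta\widetilde C\|_{\mathrm F}^2+\tfrac12Hh^2,\qquad\mathbb E\|V\|^2\le\|z_k\|^2h^2+4\widetilde\varepsilon .$$
The last factor in (4) may therefore be replaced by
$$4\sqrt K\varepsilon+17\widetilde\varepsilon+\big(2H+4\max_k\|z_k\|^2\big)h^2+4\|\Delta\widetilde C\|_{\mathrm F}^2 .$$
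This version involves only the quantities on which the constants of the original proof depend.
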